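# Beating the Hindsight Optimum with Global Cost in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online load balancing with i.i.d. losses, where the cost is the makespan or the $L_d$ norm of the loads. Earlier work bounds how far a scheduler falls behind the best static allocation in hindsight. We ask how often it has to be behind at all. No scheduler beats this benchmark in expectation. Nevertheless, apart from one degenerate case, a scheduler that knows nothing in advance can almost surely be strictly ahead at all but a vanishing fraction of the time steps. Among the first $T$ steps, the optimal number of exceptions is of order $\sqrt T$ for the makespan. For the $L_d$ norm it is of order $\log T$ if the distribution is unknown, and $(\log\log T)^2$ if it is known. For the makespan on two machines we find the optimal limit law exactly. We also show that a scheduler that does not split jobs cannot improve on the arcsine law.

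## 1 Introduction

Consider a scheduler that divides each arriving job among $n$ machines, and learns the loss of the job on each machine only afterwards. Its cost is a norm of the accumulated loads. It is compared with the best static allocation, which uses the same proportions for every job and is chosen with full knowledge of the losses. This problem was introduced in [5] for adversarial losses.

Even-Dar, Mannor and Mansour [6] studied i.i.d. losses. They obtained regret $O(\log T\log\log T)$ at a given deadline $T$, one more logarithm for an unknown distribution, and about $T^{1/3}$ at all times up to $T$. Their regret is truncated at zero, so a run in which the scheduler wins earns it no credit. We ask how much this truncation hides. Call a time step *won* if the scheduler's cost is strictly below that of the best static allocation for the jobs seen so far, and *lost* otherwise. How small can the number $N_T$ of lost steps up to time $T$ be?

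Take the example of [6]: the makespan on two machines, with loss vectors $(0,1)$ and $(1,0)$ equally likely. The allocation $(1/2,1/2)$ loses every step. The Least Loaded Machine (LLM) scheduler loses a random fraction of the steps, one half on average in the limit. Every scheduler has expected cost at least that of the benchmark, so one might expect a constant fraction to be unavoidable. In fact, order $\sqrt T$ lost steps suffice. The best possible behaviour is
$$\frac{N_T}{\sqrt T}\ \Rightarrow\ \frac{\Gamma(1/4)^4}{8\pi}\cdot\frac{|Z_1|\,Z_2^2}{Z_3^2},$$
where $Z_1,Z_2,Z_3$ are independent standard normal variables.

In general there is one obstruction: if the loss vector is always proportional to its mean, every step is lost. Otherwise we determine the optimal order of $N_T$, in probability, for any number of machines.

| Cost | Known distribution | Unknown distribution |
|---|---|---|
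| Makespan | $\sqrt T$ | $\sqrt T$ |
| $L_d$ norm, $1<d<\infty$ | $(\log\log T)^2$ | $\log T$ |

The upper bounds do not use $T$, while the lower bounds allow the scheduler to know it. We also obtain matching tail bounds. For the makespan we find the optimal limit law for every nondegenerate distribution on two machines. We leave the limit law for more machines open.

The mechanism is that the regret equals a martingale plus two nonnegative terms, and the scheduler controls the variance of the martingale. The large fluctuations of LLM, which cause its $\sqrt T$ regret in [6], make it the right scheduler to call when one is behind.

For adversarial losses, makespan regret $O(\sqrt{T\log n})$ is established in [11, 9, 8]. Like [5, 6], these works bound the size of the regret, and we know of no earlier bound on $N_T$. For additive i.i.d. losses, the nonnegativity of expected regret and its relation to Jensen's inequality are discussed in [1].

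Taking risks when behind and avoiding them when ahead is an old idea. It appears in gambling theory [3], in the control of diffusions [10, 14], and in timid/bold channel coding [15]. What is different here is that a scheduler who is ahead cannot simply stop gambling, because balancing the loads and learning the distribution both move the martingale. Our proofs also use the argument behind Burkholder's weak-type inequality [2], a change of measure in the spirit of Rissanen [13], and the drift of Brownian motion conditioned to stay in an interval [7].

## 2 Model

There are $n\ge2$ machines. At step $t$ the scheduler, which may be randomized, picks a probability vector $\alpha_t$. It then observes $\ell_t\in[0,1]^n$, drawn independently from a distribution $D$ whose mean $p$ has positive coordinates. The scheduler is *unsplit* if each $\alpha_t$ is a unit vector $e_i$. In the known distribution model it is given $p$.

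With $\odot$ denoting the coordinatewise product, let
$$S_t=\sum_{j\le t}\ell_j,\qquad X_t=\sum_{j\le t}\alpha_j\odot\ell_j,\qquad F_t=\sum_{j\le t}\alpha_j .$$
Fix $d\in(1,\infty]$, where $d=\infty$ is the makespan. Let $C(x)=\|x\|_d$ and $C^*(x)=\min_\alpha C(\alpha\odot x)$. The signed regret and the number of lost steps are
$$R_t=C(X_t)-C^*(S_t),\qquad N_T=\#\{1\le t\le T: R_t\ge0\}.$$
Each term of $R_t$ grows by between $0$ and $1$ per step, so $|R_t-R_{t-1}|\le1$.

The letter $K$ denotes positive constants that depend only on $n,d,D$. We write $|\cdot|$ for the $\ell_1$ norm, $\Delta$ for a one-step increment, and $\mathrm{LL}(T)=\log\log(T+16)$. The symbols $O_P$ and $o_P$ denote orders in probability, and "with high probability" means with probability tending to $1$.

**Claim 1 ([5])** *Let $\lambda=d/(d-1)$, with $\lambda=1$ for the makespan. For positive $x$ we have $C^*(x)=(\sum_i x_i^{-\lambda})^{-1/\lambda}$, attained at $w(x)_i=(C^*(x)/x_i)^\lambda$. The function $C^*$ is concave.*

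If $x$ has a zero coordinate, let $w(x)$ be uniform. By homogeneity $C^*$ is superadditive. Hence *regret is subadditive*: if the steps are partitioned into groups, the regret is at most the sum of the regrets of the groups.

Set $c=C^*(p)$, $w=w(p)$ and $y_i=c/p_i\le1$. For the makespan $y=w$.

**Lemma 2** *For every scheduler, $R_t=M_t+I_t+J_t$, where*
$$M_t=y\cdot X_t-(y\odot w)\cdot S_t,\qquad I_t=C(X_t)-y\cdot X_t,\qquad J_t=(y\odot w)\cdot S_t-C^*(S_t).$$
*Here $I_t,J_t\ge0$, and $M$ is a martingale with $|\Delta M_t|\le1$.*

**Proof:** Since $\|y\|_\lambda=1$, Hölder's inequality gives $I_t\ge0$. Since $y\odot w=\nabla C^*(p)$, concavity and homogeneity give $J_t\ge0$. The increment $\Delta M_t$ is a difference of two numbers in $[0,1]$, and its conditional mean is $c\sum_i(\alpha_t(i)-w_i)=0$. ■

In particular $\mathbb E R_t\ge0$. The predictable variation of $M$ is $\langle M\rangle_t=\sum_{j\le t}V(\alpha_j)$, where
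$$V(\alpha)=\mathbb E\Big(\sum_i y_i(\alpha_i-w_i)\ell(i)\Big)^2\le|\alpha-w|^2 .$$
Let $\sigma^2=\sum_iw_iV(e_i)$. It vanishes exactly when $\ell$ is almost surely a multiple of $p$. In that case $M\equiv0$ and every step is lost. **From now on we assume $\sigma>0$.**

**Lemma 3** *Let $Z$ be a martingale with $Z_0=0$ and $|\Delta Z_t|\le1$. Then $\mathbb E\max_{t\le T}Z_t^2/t\le K\,\mathrm{LL}(T)$. Moreover, $\mathbb E\max_{t\le T}J_t\le K\,\mathrm{LL}(T)$.*

**Proof:** The maximal Azuma inequality on dyadic intervals gives $\Pr[\max_{t\le T}Z_t^2/t\ge x]\le2(1+\log_2T)e^{-x/4}$. Integrating gives the first bound.

The function $(y\odot w)\cdot x-C^*(x)$ is bounded on $[0,1]^n$ and smooth near $p$, where it vanishes together with its gradient. By homogeneity, $J_t\le K|S_t-tp|^2/t$. ■

We use the following standard result. Its last hypothesis can always be arranged by sending all jobs after time $T$ to a machine with $V(e_i)>0$.

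**Lemma 4 (invariance principle, see [4])** *Let $g_T\to\infty$. For each $T$, let $M$ be a martingale with $M_0=0$, $|\Delta M_t|\le1$ and $\langle M\rangle_\infty=\infty$. Let $W_T$ be the piecewise linear path through the points $(\langle M\rangle_t/g_T^2,\ M_t/g_T)$. Then $W_T$ converges in law, in the locally uniform topology, to a standard Brownian motion $W$.*

**Definition 5** *The optimal rate is $h_T^2$, with range $k_T$, if the following hold.*

1. *Some scheduler that does not depend on $T$ has $\Pr[N_T\ge k]\le Kh_T/\sqrt k$ for all $k\ge1$ and $T\ge16$.*
2. *Every sequence of schedulers, one for each $T$, has $\lim_{\epsilon\to0}\limsup_T\Pr[N_T\le\epsilon h_T^2]=0$.*
3. *For large $T$, every scheduler has $\Pr[N_T\ge k]\ge h_T/(K\sqrt k)$ for all integers $k\in[h_T^2,k_T]$.*

By Borel–Cantelli along $T=2^j$, part 1 implies $N_T=O(h_T^2\log^3T)$ almost surely.

## 3 A Generic Algorithm

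### 3.1 Overview

We combine a *timid* scheduler $A$, whose regret stays small, with a *bold* scheduler $B$, whose regret behaves like a random walk. The bold scheduler has to earn only what the timid one gives away, and a random walk earns $h$ in about $h^2$ steps.

### 3.2 The Algorithm

The algorithm $G(A,B)$ hands step $t$ to $B$ if $R_{t-1}\ge-1$, and to $A$ otherwise. Each of the two sees only its own steps and keeps its own loads.

The choice is made before $\ell_t$ is drawn. We may therefore generate the process from two independent i.i.d. sequences, one read by $A$ and one by $B$. Let $R^A$ and $R^B$ be the regrets on these sequences, and put
$$H=\max_{0\le t\le T}R_t^A,\qquad \nu(x)=\min\{j:R^B_j<-x\}.$$

### 3.3 Analysis of the Generic Algorithm

**Definition 6** *The pair $(A,B)$ is $h_T$-**good** if $\mathrm{LL}(T)\le Kh_T$ and:*

- *P1. $\mathbb EH\le Kh_T$.*
- *P2. $B$ is unsplit, and when run alone it has $\mathbb E|F_k-kw|\le K\sqrt k$ for all $k$.*
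- *P3. When run alone, $B$ has $\mathbb E\max_{t\le k}(I_t+J_t)\le K\,\mathrm{LL}(k)$ for all $k$.*

**Claim 7** *For $G(A,B)$ we have $N_T\le\nu(H+1)$, and $H$ is independent of $\nu(\cdot)$.*

**Proof:** A timid step starts below $-1$, so it is won. Once $B$ has had $\nu(H+1)$ steps, subadditivity keeps the regret below $H-(H+1)=-1$ until time $T$, and $B$ is not called again. Independence holds by construction. ■

**Lemma 8** *Under P2 and P3, $\Pr[\nu(x)\ge k]\le K(x+\mathrm{LL}(k))/\sqrt k$ for all $x\ge0$.*

**Proof:** Run $B$ alone and write $\nu=\nu(x)$. By Lemma 2, $M_{\nu\wedge k}\ge-x-1-\max_{t\le k}(I_t+J_t)$. Since $M_{\nu\wedge k}$ has mean zero,
$$m:=\mathbb E|M_{\nu\wedge k}|=2\,\mathbb EM_{\nu\wedge k}^-\le K(x+\mathrm{LL}(k)).$$
Let $\tau$ be the first time that $|M|\ge\sqrt k$, capped at $\nu\wedge k$. Doob's inequality gives $\Pr[\tau<\nu\wedge k]\le m/\sqrt k$. Also,
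$$\mathbb E\langle M\rangle_\tau=\mathbb EM_\tau^2\le2\sqrt k\,\mathbb E|M_\tau|\le2\sqrt k\,m .$$
Since $\langle M\rangle_k=\sum_iF_k(i)V(e_i)$, property P2 gives $\Pr[\langle M\rangle_k<\sigma^2k/2]\le K/\sqrt k$.

If $\nu\ge k$, then $\tau<\nu\wedge k$, or $\langle M\rangle_\tau\ge\sigma^2k/2$, or $\langle M\rangle_k<\sigma^2k/2$. Adding the three probabilities proves the lemma. ■

**Theorem 9** *If $(A,B)$ is $h_T$-good, then $G(A,B)$ has $\Pr[N_T\ge k]\le Kh_T/\sqrt k$. It also has $\mathbb ER_T^+\le Kh_T$.*

**Proof:** We may assume $k\le T$. Condition on $H$, and apply Claim 7, Lemma 8 and P1.

For the second bound, let $j\le T$ be the number of bold steps. Given the sequence of $A$, it is a stopping time for $B$, and $R^B_j\ge-H-2$. As in Lemma 8, $\mathbb E|M^B_j|\le Kh_T$. Now use $R_T\le H+R^B_j$ and P3. ■

Thus the gambling does not increase the order of the bound on the truncated regret.

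The scheduler can also win by a margin. For nondecreasing $m(t)\ge0$, call $B$ whenever $R_{t-1}\ge-1-m(t)$. The same proof gives $R_t<-m(t)$ at all but $O_P(h_T^2+m(T)^2)$ of the first $T$ steps.

### 3.4 A Generic Lower Bound

Let $T'=\lfloor T/2\rfloor$ and $M^*=\max_{t\le T'}|M_t|$. Stopping $M$ when $|M|$ first reaches $h$ shows that
$$\Pr[M^*<h,\ \langle M\rangle_{T'}\ge v]\le(h+1)^2/v. \tag{1}$$
The next lemma shows that a large movement of $M$, in either direction, costs lost steps.

**Lemma 10** *For every scheduler, every $h>0$ and every integer $k\ge1$:*

*(a) $\Pr[M^*\ge h,\ N_T<k]\le2\sqrt{2k}/h$.*

*(b) If $h^2\le k\le T/2$, then $\Pr[N_T\ge k]\ge\dfrac{h}{8\sqrt k}\Pr[M^*\ge h]$.*

**Proof:** Every step with $M_t>0$ is lost.

(a) Let $\tau$ be the earliest of $T'$, the first time that $|M|\ge h$, and the $k$-th lost step. We have
$$(M_t^+)^2\le(M_{t-1}^+)^2+2M_{t-1}^+\Delta M_t+\mathbf 1\{M_{t-1}>0\text{ or }M_t>0\}.$$
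At most $2k$ of the indicators up to $\tau$ are nonzero, so $\mathbb E(M_\tau^+)^2\le2k$. Hence $\mathbb E|M_\tau|=2\,\mathbb EM_\tau^+\le2\sqrt{2k}$. On the event in question, $|M_\tau|\ge h$.

(b) Now let $\tau$ be the first time that $|M|\ge h$, capped at $T'$. Then $\mathbb EM_\tau^+\ge\frac h2\Pr[M^*\ge h]$ and $M_\tau\le2\sqrt k$.

Condition on the history up to $\tau$, with $M_\tau=x>0$. Stop $M$ when it is first outside $(0,2\sqrt k)$, or after $k$ further steps. The stopped value has mean $x$ and is at most $3\sqrt k$, so it is positive with probability at least $x/(3\sqrt k)$. From a value of at least $2\sqrt k$, Kolmogorov's inequality keeps $M$ positive for $k$ steps with probability at least $3/4$. Therefore steps $\tau+1,\dots,\tau+k$ are all lost with probability at least $x/(4\sqrt k)$. Taking expectations completes the proof. ■

**Corollary 11** *Suppose that $h_T\to\infty$, that $h_T^2\le k_T\le T/2$ for large $T$, and that*
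$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \sup_{\text{schedulers}}\Pr[N_T<k_T,\ M^*<\epsilon h_T]=0. \tag{2}$$
*Then parts 2 and 3 of Definition 5 hold.*

**Proof:** By Lemma 10(a), $\Pr[N_T\le\epsilon^4h_T^2]$ exceeds the probability in (2) by at most $3\epsilon+o(1)$. This gives part 2.

For part 3, fix $\epsilon<1$ so that the probability in (2) is at most $1/2$ for large $T$. Then either $\Pr[N_T\ge k]\ge1/4$, or $\Pr[M^*\ge\epsilon h_T]\ge1/4$ and Lemma 10(b) applies. ■

## 4 Makespan

**Theorem 12** *For the makespan the optimal rate is $\sqrt T$, with range $T/K$. The upper bound needs no knowledge of $D$, and the lower bounds hold even if $D$ is known. In particular, the least possible value of $\mathbb EN_T$ is $\Theta(T^{3/4})$.*

The *spread* of the loads is $\max_iX_t(i)-\min_iX_t(i)$. It lies between $I_t$ and $I_t/w_{\min}$.

**Claim 13** *Every scheduler has $|F_t-tw|\le K\big(I_t+|X_t-F_t\odot p|\big)$, and $X_t-F_t\odot p$ is a martingale with bounded increments.*

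**Proof:** Let $u=F_t-tw$. Since $w_ip_i=c$, we have $p_iu_i-p_ju_j=p_iF_t(i)-p_jF_t(j)$. This is at most the spread plus $|X_t-F_t\odot p|$. As $\sum_iu_i=0$, the same bound holds for each $|p_iu_i|$. The martingale property is immediate. ■

Our bold scheduler is LLM, which gives each job entirely to a least loaded machine.

**Lemma 14** *LLM satisfies P2 and P3. Its regret process $v\mapsto R_{\lfloor vT\rfloor}/\sqrt T$ converges in law to $\sigma W$. Consequently $\nu(x)/x^2\Rightarrow1/(\sigma^2Z^2)$ as $x\to\infty$, where $Z$ is standard normal.*

**Proof:** LLM keeps the spread at most $1$. Thus P2 follows from Claim 13, and P3 from Lemma 3. Claim 13 also gives $\langle M\rangle_t=\sigma^2t+O_P(\sqrt T)$ uniformly in $t\le T$. The convergence follows from Lemma 4 and P3. Finally, the first passage time of $\sigma W$ below $-1$ has the law of $1/(\sigma^2Z^2)$. ■

The anytime bound of [6] would lead to about $T^{2/3}$ lost steps, so we need a different timid scheduler. It runs in blocks of lengths $L=1,2,4,\dots$, and counts loads from the start of each block.

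- Let $\hat w$ be $w(\cdot)$ applied to the total loss of the previous block. In the first block it is uniform.
- Set $b=32n^2$ and $h=b+L^{1/4}$.
- When the spread is $s$ and machine $m$ is least loaded, set $g=1/(h-s)$ and $\gamma=\min(1,bg)$. Play $(1-\gamma)\hat w+\gamma e_m$.

**Lemma 15** *This scheduler has $\mathbb EH\le KT^{1/4}$.*

**Proof:** By subadditivity it suffices to bound the expected maximal regret within one block by $KL^{1/4}$. Let $\epsilon=|\hat w-w|$. The map $w(\cdot)$ is bounded, and smooth near $p$, so
$$|w(x)-w|\le K|x-p|\quad\text{on }[0,1]^n. \tag{3}$$
Hence $\mathbb E\epsilon^2\le K/L$.

If $h-s\le b$, then $s\ge1$ and $\gamma=1$, so the spread does not grow. Therefore $h-s\ge b-1$ always. It follows that $g\le1/4$ and $16n^2g\le\gamma\le bg$.

Let $\phi(x)=-\log(1-x^2/h^2)$ and $\Phi=\sum_{i<j}\phi(X(i)-X(j))$. Since $\phi'(x)=\frac1{h-x}-\frac1{h+x}$, we have
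$$\sum_i\partial_i\Phi=0,\qquad|\partial_i\Phi|\le ng,\qquad\partial_m\Phi\le-(g-1/h)\le0 .$$
Also $\phi''\le8g^2$ on $[-s-1,s+1]$. For a load increment $x\in[0,1]^n$, Taylor's theorem therefore gives
$$\Delta\Phi\le\nabla\Phi\cdot x+4ng^2|x| .$$
The conditional mean of $x$ is $(1-\gamma)\big(c\mathbf 1+(\hat w-w)\odot p\big)+\gamma p_me_m$. Since $c\le p_m$, the conditional mean of $|x|$ is at most $2np_m+\epsilon$. Hence, given the past,
$$\begin{aligned}
\mathbb E\,\Delta\Phi&\le n\epsilon g-16n^2p_mg(g-1/h)+8n^2p_mg^2+n\epsilon g\\
&\le-8n^2p_{\min}g^2+(16n^2/h+2n\epsilon)g\\
&\le-g^2/K+K(h^{-2}+\epsilon^2).
\end{aligned}$$
The potential starts at $0$ and is nonnegative, so $\mathbb E\sum_tg_t^2\le K\sqrt L$ over the block.

Since $V(\alpha_t)\le(\epsilon+2bg_t)^2$, we get $\mathbb E\langle M\rangle_L\le K\sqrt L$. Doob's inequality gives $\mathbb E\max_t|M_t|\le KL^{1/4}$. Finally $I_t\le h$, and Lemma 3 bounds $J_t$. ■

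For the lower bound, note that a scheduler with a small lead must keep its loads close together. The next lemma shows that the corrections needed for this move $M$.

**Lemma 16** *Condition (2) holds with $h_T=T^{1/4}$ and $k_T=T/K$.*

**Proof:** We first find a combination of the loads that is noisy and cannot be steered for free. Let $U=\{u:\sum_iu_i=0\}$ and $U_0=\{u\in U:V(w+u)=0\}$. Since $\sigma>0$, the subspace $U_0$ is proper. Choose $a\in U$, with $|a|=w_{\min}$, that is orthogonal to $U_0$ in the inner product $\sum_ip_ia_iu_i$. Then $a\notin U_0$.

Put $Y_t=a\cdot X_t$, so that $|Y_t|\le I_t$ and $|\Delta Y_t|\le1$. The conditional mean of $\Delta Y_t$ is $\mu(\alpha_t)$, where $\mu(w+u)=\sum_ip_ia_iu_i$. This vanishes for $u\in U_0$, so $\mu(\alpha)^2\le KV(\alpha)$. The conditional second moment $q(\alpha_t)$ of $\Delta Y_t$ is convex in $\alpha_t$, and $q(w)=V(w+a)\in(0,1]$.

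Take $k_T=q(w)T/8$ and $h=\epsilon T^{1/4}$, with $T$ large. We work on the event $E=\{N_T<k_T,\ M^*<h\}$. At a won step $t\le T'$ we have $|Y_t|\le I_t<-M_t<h$. The last such step $\tau$ is at least $T/4$.

Let $f(x)=x^2$ on $[-2h,2h]$, extended linearly to a convex $C^1$ function. For $t\le\tau$,
$$f(Y_t)-f(Y_{t-1})\ge f'(Y_{t-1})\Delta Y_t+(\Delta Y_t)^2-\mathbf 1\{t-1\text{ is lost}\}.$$
Sum up to $\tau$, and replace $\Delta Y_t$ and its square by their conditional means. By Doob's inequality the error is $O_P(h\sqrt T)=o_P(T)$, uniformly in the endpoint. Since $f(Y_\tau)\le h^2$ and $|f'|\le4h$,
$$\sum_{t\le\tau}q(\alpha_t)\le4h\sum_{t\le\tau}|\mu(\alpha_t)|+k_T+o_P(T).$$
By convexity the left side is at least $\tau q(F_\tau/\tau)$, and Claim 13 gives $F_\tau/\tau=w+o_P(1)$. Cauchy–Schwarz now yields
$$q(w)T/8\le Kh\sqrt{T\langle M\rangle_{T'}}+o_P(T).$$
So, outside an event of probability $o(1)$, the event $E$ implies $\langle M\rangle_{T'}\ge T/(Kh^2)$. By (1), $\Pr[E]\le K\epsilon^4+o(1)$, uniformly over schedulers. ■

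**Proof of Theorem 12:** Lemmas 14 and 15 provide a $T^{1/4}$-good pair, and Theorem 9 gives the upper bound. Lemma 16 and Corollary 11 give the lower bounds. Summing the tail bounds over $k$ gives the expectation. ■

## 5 $L_d$ norm

Let $1<d<\infty$. We use three schedulers.

- The *static* scheduler plays $w$.
- The *leader* plays $w(S_{t-1})$.
- The *rounded leader* gives job $t$ to a machine with the largest deficit $\sum_{j\le t}w(S_{j-1})_i-F_{t-1}(i)$.

**Lemma 17** *All three schedulers satisfy the estimates in P2 and P3.*

**Proof:** The deficits of the rounded leader sum to $1$ before an assignment, so the chosen deficit is positive. After the assignment they all exceed $-1$ and sum to $0$, so they are bounded. By (3), each of the three schedulers satisfies
$$|F_t-tw|\le K\Big(1+\sum_{1\le j<t}\frac{|S_j-jp|}{j}\Big).$$
Taking expectations gives the estimate in P2. With Lemma 3, the same inequality gives $\mathbb E\max_{t\le k}|F_t-tw|^2/t\le K\,\mathrm{LL}(k)$.

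The norm $C$ is smooth near $w\odot p$, where its gradient is $y$. As in Lemma 3, this gives $I_t\le K|X_t-t\,w\odot p|^2/t$. Now use
$$|X_t-t\,w\odot p|\le|X_t-F_t\odot p|+|F_t-tw|,$$
and apply Lemma 3 to the martingale $X_t-F_t\odot p$ and to $J_t$. ■

### 5.1 Known distribution

**Theorem 18** *For a known distribution the optimal rate is $(\log\log T)^2$, with range $T^{1/4}$.*

**Proof:** The static scheduler has $M\equiv0$. By Lemma 17 it forms a $(\log\log T)$-good pair with the rounded leader, and Theorem 9 gives the upper bound.

For the lower bounds we verify (2). Since $\sigma>0$, there are $i,j$ for which $U_t=S_t(i)/p_i-S_t(j)/p_j$ is a centered random walk with step variance $s^2>0$. Put $z_l=S_t(l)/(tp_l)\le1/p_{\min}$. The power mean inequality gives
$$J_t=ct\Big[\sum_lw_lz_l-\Big(\sum_lw_lz_l^{-\lambda}\Big)^{-1/\lambda}\Big]\ge ct\Big[\sum_lw_lz_l-\Big(\sum_lw_l\sqrt{z_l}\Big)^2\Big]\ge\frac{U_t^2}{Kt}.$$
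The last step holds because the bracket is the variance of $\sqrt z$ under $w$.

Consider the powers of two $t\in[\sqrt T,T/8]$, of which there are order $\log T$. The events $U_{2t}-U_t\ge s\sqrt{t\log\log T}$ are independent. By the Berry–Esseen theorem, each has probability at least $(\log T)^{-2/3}$ for large $T$. With high probability one of them occurs, and then some $\tau\in[\sqrt T,T/4]$ has $|U_\tau|\ge\frac s3\sqrt{\tau\log\log T}$.

During the next $\lceil T^{1/4}\rceil$ steps the walk moves by at most $K\sqrt\tau$, so $J_t\ge(\log\log T)/K$ throughout. If $M^*<\epsilon\log\log T$ and $\epsilon$ is small, all these steps are lost. This proves (2), and Corollary 11 applies. ■

### 5.2 Unknown distribution

A scheduler can be tuned to any single distribution, so here the lower bound must concern a family. Let $D_\theta$ have independent Bernoulli coordinates with means $(\theta,\frac12,\dots,\frac12)$.

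**Theorem 19** *For an unknown distribution the optimal rate is $\log T$, with range $T/2$. The upper bound holds for every $D$. The lower bounds hold for $D=D_\theta$, where $\theta$ is uniform on $[\frac14,\frac34]$ and hidden from the scheduler, and probabilities include the draw of $\theta$.*

**Proof:** By (3), the leader has $\mathbb E\langle M\rangle_T\le K\log T$. By Doob's inequality and Lemma 17, it forms a $\sqrt{\log T}$-good pair with the rounded leader. Theorem 9 gives the upper bound.

For the lower bounds, include $\theta$ in the filtration, so that Section 3.4 applies. All constants below are uniform in $\theta$. By (1) and Corollary 11, it suffices to show that $\langle M\rangle_{T'}\ge(\log T)/K$ with high probability.

The optimal weight $w_1(\theta)$ has derivative bounded away from zero. Let $\hat\theta_t\in[\frac14,\frac34]$ minimize $|w_1(\hat\theta_t)-\alpha_t(1)|$. Since the coordinates of the loss are independent,
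$$V(\alpha_t)\ge(\alpha_t(1)-w_1(\theta))^2/K\ge(\hat\theta_t-\theta)^2/K.$$
It remains to bound $\Sigma=\sum_{t\le T'}(\hat\theta_t-\theta)^2$ from below.

Let $P_\theta$ be the law of the first $T'$ steps. Let $Q$ be their law when $\ell_t(1)$ is instead drawn with mean $\hat\theta_t$. The law $Q$ does not depend on $\theta$. Under $P_\theta$, the $t$-th factor of $Z=dP_\theta/dQ$ has conditional mean
$$1+\frac{(\hat\theta_t-\theta)^2}{\hat\theta_t(1-\hat\theta_t)}\le e^{6(\hat\theta_t-\theta)^2},$$
so $\mathbb E_\theta[Ze^{-6\Sigma}]\le1$.

Let $E_\theta$ be the event that $\Sigma\le(\log T)/24$ and $|S_{T'}(1)/T'-\theta|\le T^{-1/3}$. By Cauchy–Schwarz,
$$P_\theta(E_\theta)^2\le Q(E_\theta)\,\mathbb E_\theta[Z\mathbf 1_{E_\theta}]\le T^{1/4}Q(E_\theta).$$
The average of $Q(E_\theta)$ over $\theta$ is at most $4T^{-1/3}$, so the average of $P_\theta(E_\theta)$ tends to $0$. The second condition in $E_\theta$ holds with high probability. Hence $\Sigma>(\log T)/24$ with high probability. ■

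## 6 The Limit Law for Two Machines

In this section $n=2$ and the cost is the makespan. Let $\eta_t=w_1\ell_t(1)-w_2\ell_t(2)$, which has mean zero, and let $s^2>0$ be its variance.

**Theorem 20** *Let $Z_1,Z_2,Z_3$ be independent standard normal variables, and let*
$$\Xi=\frac{\Gamma(1/4)^4}{4\pi}\cdot\frac{s}{p_1+p_2}\cdot\frac{|Z_1|\,Z_2^2}{Z_3^2}.$$
*Every sequence of schedulers satisfies $\limsup_T\Pr[N_T\le r\sqrt T]\le\Pr[\Xi\le r]$ for all $r>0$. There is a sequence of schedulers, given $p$, $s$ and $T$, for which $N_T/\sqrt T\Rightarrow\Xi$.*

Thus one sequence of schedulers is optimal at every quantile.

### 6.1 Preliminaries

Write $\alpha_t=w+(u_t,-u_t)$, where $-w_1\le u_t\le w_2$. Set
$$a=w_1w_2,\qquad\beta=a^2s^2,\qquad\kappa=\frac{\pi^2\beta^2s^2}{c^2},\qquad\zeta=\frac{w_1-w_2}2,\qquad Y_t=a\big(X_t(1)-X_t(2)\big).$$
Direct substitution gives $\sigma^2=as^2$, $p_1+p_2=c/a$, and
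$$\Delta M_t=u_t\eta_t,\qquad\Delta Y_t=a\eta_t+au_t\big(\ell_t(1)+\ell_t(2)\big),\qquad I_t=\max(Y_t/w_1,-Y_t/w_2).$$
So $\Delta Y_t$ has conditional mean $cu_t$ and conditional second moment $\beta+O(|u_t|)$.

We rescale by $T^{1/4}$. Let $W_T$ be the path of Lemma 4 with $g_T=T^{1/4}$. With a bar denoting a running maximum, put
$$\xi_t=(x_t,m_t,\bar m_t)=T^{-1/4}(Y_t,M_t,\bar M_t),\qquad b_t=cT^{1/4}u_t .$$
Since $V(\alpha_t)=s^2u_t^2$,
$$\frac{V(\alpha_t)}{\sqrt T}=\frac{\kappa}{\pi^2\beta^2}\cdot\frac{b_t^2}{T}. \tag{4}$$

**Lemma 21** *Suppose that $f=f_T(x,m,\bar m)$ and its derivatives up to order three are bounded by $T^{o(1)}$. Then, uniformly in $\tau\le T$,*
$$\Big|\frac1T\sum_{t\le\tau}\Big(b_tf_x+\frac\beta2f_{xx}\Big)(\xi_{t-1})\Big|\le T^{o(1)}\Big(\frac1T\sum_{t\le\tau}|u_t|+O_P(T^{-1/4})\Big).$$

**Proof:** Expand $f(\xi_t)-f(\xi_{t-1})$ to second order and sum. Replace $\Delta Y_t$, $\Delta M_t$ and $(\Delta Y_t)^2$ by their conditional means. The main term is $T^{-1/2}\sum_t(b_tf_x+\frac\beta2f_{xx})$. Up to factors $T^{o(1)}$, the other terms are as follows.

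- The replacements cost $O_P(T^{1/4})$, by Doob's inequality.
- The first-order terms in $\bar m$ total at most $\bar m_T=O_P(T^{1/4})$.
- The remaining second-order terms total $O(T^{-1/2}\sum_t|u_t|)$, since $|\Delta M_t|$ and $|\Delta\bar M_t|$ are at most $|u_t|$.
- The third-order remainders total $O(T^{1/4})$, and $f(\xi_\tau)-f(\xi_0)=O(1)$.

Dividing by $\sqrt T$ gives the lemma. ■

For a path $\omega$, let $v_\kappa(\omega)$ be the first $v$ with $\int_0^v(\omega^-)^2=\kappa$. Let $L$ be the value of $\bar W$ at the first $v$ with $\int_0^v(\bar W-W)^2=\kappa$.

**Lemma 22** *Both $\sigma^{-2}\int_0^{v_\kappa(W)}\mathbf 1\{W>0\}$ and $L^2/(\sigma^2Z_3^2)$, with $Z_3$ independent of $L$, have the law of $\Xi$.*

**Proof:** Let $\Sigma_l$ be the integral of $(\bar W-W)^2$ up to the time that $\bar W$ reaches $l$. For $q>0$, the decaying solution of $f''=2qx^2f$ on $[0,\infty)$ is the parabolic cylinder function $f(x)=D_{-1/2}((8q)^{1/4}x)$. Its standard values at zero give
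$$-f'(0)/f(0)=\gamma q^{1/4},\qquad\gamma=2^{5/4}\,\Gamma(3/4)/\Gamma(1/4).$$
By Itô's formula, $f(\bar W-W)\exp\big(\gamma q^{1/4}\bar W-q\int(\bar W-W)^2\big)$ is a local martingale. It is bounded until $\bar W$ reaches $l$, so $\mathbb Ee^{-q\Sigma_l}=e^{-\gamma lq^{1/4}}$.

Applying $\mathbb Ee^{-q/(2Z^2)}=e^{-\sqrt q}$ twice shows that $\Sigma_l$ has the law of $(\gamma l)^4/(8Z_1^2Z_2^4)$. Since $\Pr[L>l]=\Pr[\Sigma_l<\kappa]$,
$$L^2\overset{d}{=}\frac{\sqrt{8\kappa}}{\gamma^2}\,|Z_1|Z_2^2=\frac{\Gamma(1/4)^4}{4\pi^2}\sqrt\kappa\,|Z_1|Z_2^2,$$
where we used $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$. As $\sqrt\kappa/\sigma^2=\pi s/(p_1+p_2)$, the second variable has the law of $\Xi$.

For the first variable, concatenate the negative excursions of $W$, and separately its positive excursions. By Itô's excursion theory [12, Ch. XII], this gives two independent copies of $\bar W-W$. In both, half the local time of $W$ at zero plays the role of $\bar W$.

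The stable subordinator $\Sigma$ almost surely jumps over $\kappa$, so $v_\kappa(W)$ lies inside a negative excursion. Half the local time at that moment is determined by the first copy and has the law of $L$. The time spent above zero is the time that the second copy needs to reach this level. For a level $l$, that time has the law of $l^2/Z_3^2$. ■

### 6.2 Lower bound

Fix any sequence of schedulers, and fix $r>0$ and $0<\kappa'<\kappa$. Let $E=\{N_T\le r\sqrt T\}$. Let $\tau$ be the last won step up to $T$, and put $\hat v=\langle M\rangle_\tau/\sqrt T$. On $E$ we have $\tau\ge T-r\sqrt T$.

**Lemma 23** $\Pr[E,\ \hat v<v_{\kappa'}(W_T)]\to0$.

**Proof:** By Lemma 4, $v_{\kappa'}(W_T)$ is tight. It therefore suffices, for each fixed $Q$, to work on the part of $E$ where $\hat v\le Q$ and $\max_{v\le Q}|W_T(v)|\le Q$. There Cauchy–Schwarz gives $\sum_{t\le\tau}|u_t|=O(T^{3/4})$.

At won steps, $(x,m)$ lies in the compact set $\{-Q\le m\le0,\ w_2m\le x\le-w_1m\}$. Fix $\delta>0$ and let
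$$\rho(m)=\tfrac12\big(\sqrt{m^2+\delta^2}-m\big),\qquad z=\pi(x/\rho-\zeta).$$
Then $m^-<\rho\le m^-+\delta/2$, so $|z|<\pi/2$ on this set. Let $f(x,m)$ be smooth with compact support, and equal to $-\rho^2\log\cos z$ near the set. There $f_{xx}=\pi^2+f_x^2/\rho^2$. Completing the square gives
$$b_tf_x+\frac\beta2f_{xx}\ge\frac{\beta\pi^2}2-\frac{\rho^2b_t^2}{2\beta}.$$

Apply Lemma 21. The terms for which $t-1$ is lost contribute $O(N_TT^{-3/4})=o(1)$, and there are $T-o(T)$ other terms. Using (4), we obtain
$$\sum_{t\le\tau}\rho(m_{t-1})^2\,\frac{V(\alpha_t)}{\sqrt T}\ge\kappa-o_P(1).$$
The left side is at most $\int_0^{\hat v}(W_T^-)^2+Q(\delta Q+\delta^2)+o(1)$. For small $\delta$, the integral therefore exceeds $\kappa'$ outside an event of probability $o(1)$. ■

**Lemma 24** *For each $\delta>0$, on $E$ we have $\sigma^2N_T/\sqrt T\ge\int_0^{v_{\kappa'}(W_T)}\mathbf 1\{W_T>\delta\}-o_P(1)$.*

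**Proof:** By Lemma 23 we may assume $v_{\kappa'}(W_T)\le\hat v$. Treat time $0$ as won. Every contribution to the integral then lies between consecutive won steps $t_0<t_1$, with $t_1-t_0\le r\sqrt T+1$. Each contributing pair contains an upcrossing of $[0,\delta]$ by $W_T$ before $v_{\kappa'}(W_T)$. By tightness there are $O_P(1)$ such pairs.

By Azuma's inequality and a union bound, with high probability the martingales $M_t$ and $Y_t-c\sum_{j\le t}u_j$ move by at most $T^{1/3}$ on every interval of this length.

In a contributing pair, $M$ is positive somewhere inside and nonpositive at both ends. So $|Y|\le|M|\le T^{1/3}$ at both ends, and hence $\sum_{t_0<t\le t_1}u_t=O(T^{1/3})$. The constraint $(u_t+w_1)(w_2-u_t)\ge0$ reads $u_t^2\le a+(w_2-w_1)u_t$. Therefore
$$\langle M\rangle_{t_1}-\langle M\rangle_{t_0}\le\sigma^2(t_1-t_0-1)+O(T^{1/3}).$$
The $t_1-t_0-1$ intermediate steps are lost. Sum over the contributing pairs and divide by $\sqrt T$. ■

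### 6.3 Upper bound

We construct a timid scheduler that nearly attains equality in the proof of Lemma 23. Let $\Lambda=\log^3T$, and let $\psi$ solve
$$\psi'=(1+\psi^2)\big(1-\psi^2/(4\Lambda^2)\big),\qquad\psi(0)=0.$$
This is a truncated tangent. It is odd, increasing and bounded by $2\Lambda$, and each of its derivatives is bounded by a polynomial in $\Lambda$. It reaches $\Lambda$ by time $\arctan\Lambda+1/(3\Lambda)<\pi/2$.

Fix $\delta\in(0,1)$. The scheduler $A_\delta$ sets
$$\rho_t=\delta+\bar m_t-m_t,\qquad z_t=\pi(x_t/\rho_t-\zeta),\qquad b_{t+1}=-\frac{\beta\pi}{\rho_t}\,\psi(z_t).$$
Then $|u_t|\le T^{-1/4+o(1)}$, so the weights are valid for large $T$.

**Lemma 25** *For $A_\delta$ and every $l$, $\limsup_T\Pr[H\ge lT^{1/4}]\le\Pr[L+3\delta\ge l]$.*

**Proof:** Let $\tau$ be the first time that $\rho_t>\log T$ or $I_t>(\rho_t+\delta)T^{1/4}$, capped at $T$. We first show that, with high probability, neither violation occurs.

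Put $e_t=Y_t-w_1T^{1/4}\rho_t$. Then $e_0<0$ and $\Delta e_t\le\Delta Y_t+w_1\Delta M_t\le2$. If $t\le\tau$ and $e_{t-1}\ge0$, then $z_{t-1}\ge\pi/2$. In that case $cu_t\le-\mu$, where $\mu=\beta\pi T^{-1/4}\log^2T$.

So if $e_t$ exceeds $w_1\delta T^{1/4}$ by time $\tau$, the martingale $Y_t-c\sum_{j\le t}u_j+w_1M_t$ rises by at least $w_1\delta T^{1/4}-2+\mu k$ on some interval of length $k$. By Azuma's inequality and a union bound, this has probability at most $T^2\exp(-\delta\log^2T/K)=o(1)$. The same argument applies to $-Y_t-w_2T^{1/4}\rho_t$. This excludes the second violation.

Next take $f=\rho^2\int_0^z\psi$, smoothly cut off outside a neighbourhood of $\{\delta\le\rho\le\log T,\ |x|\le2\log T\}$. Before $\tau$ we have $f_x=\pi\rho\psi$ and $f_{xx}\le\pi^2(1+\psi^2)$. Hence
$$b_tf_x+\frac\beta2f_{xx}\le\frac{\beta\pi^2}2\big(1-\psi(z_{t-1})^2\big).$$
Lemma 21 and (4) give
$$\sum_{t\le\tau}\rho_{t-1}^2\frac{V(\alpha_t)}{\sqrt T}=\frac\kappa T\sum_{t\le\tau}\psi(z_{t-1})^2\le\kappa+o_P(1). \tag{5}$$
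Since $\rho\ge\delta$, the quantity $\langle M\rangle_\tau/\sqrt T$ is tight. Lemma 4 then gives $\rho_\tau=O_P(1)$, which excludes the first violation.

With high probability, therefore, $\tau=T$ and $R_t\le\bar M_t+2\delta T^{1/4}+J_t$ for all $t\le T$. By Lemma 3, $H/T^{1/4}\le\bar m_T+3\delta$ with high probability.

Fix $\kappa''>\kappa$. By (5), with high probability $\bar m_T$ is at most the value of $\bar W_T$ at the last $v$ with $\int_0^v(\bar W_T-W_T)^2\le\kappa''$. This functional is upper semicontinuous at almost every Brownian path. By scaling, its value at $W$ has the law of $(\kappa''/\kappa)^{1/4}L$. Apply Lemma 4 and let $\kappa''\downarrow\kappa$. ■

**Proof of Theorem 20:** The integral in Lemma 24 is a lower semicontinuous functional of $W_T$. By Lemma 4, for every $r'>r$,
$$\limsup_T\Pr[E]\le\Pr\Big[\sigma^{-2}\int_0^{v_{\kappa'}(W)}\mathbf 1\{W>\delta\}\le r'\Big].$$
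Let $\delta\downarrow0$, $\kappa'\uparrow\kappa$ and $r'\downarrow r$. Lemma 22 gives the first assertion.

For the second, run $G(A_\delta,\mathrm{LLM})$. Claim 7 and Lemmas 14 and 25 give
$$\limsup_T\Pr[N_T>r\sqrt T]\le\Pr\big[(L+3\delta)^2/(\sigma^2Z_3^2)\ge r\big].$$
Let $\delta=\delta_T$ tend to zero sufficiently slowly. Lemma 22 and the first assertion then give $N_T/\sqrt T\Rightarrow\Xi$. ■

## 7 Least Loaded Machine Scheduler

Theorem 20 shows that, on two machines, LLM is an asymptotically optimal bold scheduler. On its own it loses a constant fraction of the steps. Our last result shows that this cannot be improved without splitting jobs.

**Theorem 26** *Consider the makespan on any number of machines, and let $r\in(0,1)$. Every sequence of unsplit schedulers satisfies*
$$\limsup_T\Pr[N_T\le rT]\le\frac2\pi\arcsin\sqrt r .$$
*For LLM, the probability converges to this value.*

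**Proof:** The statement for LLM follows from Lemma 14 and Lévy's arcsine law.

For an arbitrary unsplit scheduler, a won step $t\le T$ has $I_t<-M_t=O_P(\sqrt T)$. Claim 13 then gives
$$\langle M\rangle_t=\sum_iF_t(i)V(e_i)=\sigma^2t+O_P(\sqrt T),$$
uniformly over the won steps.

Apply Lemma 4 with $g_T=\sigma\sqrt T$. For every won step $t$, the path $W_T$ is negative at a point within $o_P(1)$ of $t/T$. Fix $\delta>0$. By tightness, with high probability $W_T<\delta$ on $[(t-1)/T,t/T]$ for all won $t$. Hence
$$N_T/T\ge\int_0^1\mathbf 1\{W_T>\delta\}$$
with high probability. Pass to the limit using lower semicontinuity, let $\delta\downarrow0$, and apply the arcsine law. ■
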